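# A One-Step Proof of the Full-Spectrum Convergence Rate of Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Takezawa, Koloskova, and Stich (2026) showed that the effect of gradient noise on Decentralized SGD is controlled by an average over the spectrum of the mixing matrix. Their proof solves a two-index recursion for the consensus error and then estimates the resulting nested sums. We give a much shorter, self-contained proof. One potential function satisfies one inequality per round, with the same constants in the strongly convex, convex, and non-convex cases, and the three rates follow by telescoping. The spectral average appears as the trace of a weight matrix, and the consensus error is never bounded separately. We also make explicit two conventions on which the original proof relies, and show that the theorem is false without them.

## 1. Introduction

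In decentralized learning, $n$ nodes train a common model while communicating only with their neighbors. The basic method is Decentralized SGD (Lian et al., 2017), which alternates a local stochastic gradient step with gossip averaging. Gossip averaging is inexact, so the nodes disagree, and a convergence analysis has to account for the cost of this disagreement.

The standard analysis (Koloskova et al., 2020) expresses the cost through the spectral gap $p$, and multiplies the noise variance by $(1-p)/p$. Takezawa et al. (2026) replaced this factor by

$$
\Lambda := \frac1n\sum_{i=2}^n \frac{\lambda_i^2}{1-\lambda_i^2},
$$

where the $\lambda_i$ are the eigenvalues of the mixing matrix. On a ring, this reduces the factor from order $n^2$ to order $n$.

However, their proof is long. To keep the eigenvalues apart, it follows, for every round $r$ and every $k\ge0$, the disagreement that would remain after $k$ further gossip steps. It solves the resulting recursion by induction, once for convex and once for non-convex objectives, and combines the solutions with descent lemmas from earlier work.

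In this paper, we observe that only the *sum over $k$* of these quantities is needed. The sum is a quadratic form in the current parameters, and one gossip step decreases it by exactly the current consensus error. After a multiple of it is added to the usual potential of SGD, the analysis consists of expanding a square and bounding its linear and quadratic terms.

We make the following contributions:

- We derive all three rates in Theorem 1 of Takezawa et al. (2026) from a single one-step inequality, without citing any descent, consensus, or stepsize lemma.
- We show by examples that the convex statements need expected smoothness, and that the exponential term needs an absolute constant in its exponent. Both are implicit in the original proof.

**Notation:** For vectors, $\|x\|$ is the Euclidean norm. For $A,B\in\mathbb R^{d\times n}$ and a positive semidefinite $S\in\mathbb R^{n\times n}$, we use the *normalized* quantities

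$$
\langle A,B\rangle:=\tfrac1n\operatorname{Tr}(A^\top B),\qquad \|A\|^2:=\langle A,A\rangle,\qquad \|A\|_S^2:=\langle AS,A\rangle .
$$

The all-ones vector is $\mathbf 1$, and $J:=\frac1n\mathbf 1\mathbf 1^\top$. Thus $\|x\mathbf 1^\top\|=\|x\|$, and $\|A\|_J$ is the norm of the average column of $A$.

## 2. Problem Setup

The nodes minimize

$$
f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E_{\xi_i\sim\mathcal D_i}F_i(x;\xi_i),
$$

over $x\in\mathbb R^d$, and $f^\star$ denotes the minimum value. Samples are independent across nodes and rounds, and $\mathbb E\nabla F_i(x;\xi_i)=\nabla f_i(x)$ for all $x$.

### 2.1 Assumptions

**Assumption 1 (topology).** The matrix $W\in[0,1]^{n\times n}$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. We set $p:=1-\max_{i\ge2}\lambda_i^2$, with $p:=1$ if $n=1$.

**Assumption 2 (non-convex case).** Each $f_i$ is $L$-smooth, and for all $x$ and $i$,

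$$
\mathbb E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1n\sum_{j=1}^n\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2 .
$$

**Assumption 3 (convex cases).** Each $f_i$ is $\mu$-strongly convex with $\mu\ge0$. Each $F_i(\cdot;\xi_i)$, and hence each $f_i$, is $L$-smooth. At a minimizer $x^\star$ of $f$, for all $i$,

$$
\mathbb E\|\nabla F_i(x^\star;\xi_i)-\nabla f_i(x^\star)\|^2\le\sigma_\star^2,\qquad \frac1n\sum_{j=1}^n\|\nabla f_j(x^\star)\|^2\le\zeta_\star^2 .
$$

Assumption 3 bounds the noise only at $x^\star$. It is used together with expected smoothness (see Gower et al., 2019).

**Assumption 4 (convex cases).** For all $x$,

$$
\frac1n\sum_{i=1}^n\mathbb E\|\nabla F_i(x;\xi_i)-\nabla F_i(x^\star;\xi_i)\|^2\le 2L\,(f(x)-f^\star).
$$

Assumption 4 is automatic when the sample losses are convex. Indeed, every convex $L$-smooth $h$ satisfies $\|\nabla h(x)-\nabla h(y)\|^2\le2L\,(h(x)-h(y)-\nabla h(y)^\top(x-y))$ (Nesterov, 2004, Theorem 2.1.5). One takes $h=F_i(\cdot;\xi_i)$ and $y=x^\star$, and averages.

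Takezawa et al. (2026) do not list Assumption 4, but they use it, up to an absolute constant, to bound the term $T_2$ in the proof of their Lemma 8. Their convex rates are false without it (Appendix B).

### 2.2 Decentralized SGD

All nodes start from the same point $\bar x^{(0)}$ and iterate

$$
x_i^{(r+1)}=\sum_{j=1}^n W_{ij}\Big(x_j^{(r)}-\eta\nabla F_j(x_j^{(r)};\xi_j^{(r)})\Big). \tag{1}
$$

We write $X^{(r)}:=(x_1^{(r)},\dots,x_n^{(r)})$ and $\bar x^{(r)}:=\frac1n\sum_i x_i^{(r)}$. The initial errors are $r_0:=\|\bar x^{(0)}-x^\star\|^2$ and $F_0:=f(\bar x^{(0)})-f^\star$.

## 3. Related Work

**Effect of the Full Spectrum:** The sum $\sum_{i\ge2}(1-\lambda_i^2)^{-1}$ is the classical steady-state deviation of gossip averaging under additive noise (Xiao et al., 2007). For Decentralized SGD, Neglia et al. (2020) gave eigenvalue-dependent bounds under bounded gradients, and Versini et al. (2026) studied the stationary distribution. The rates proved here are those of Takezawa et al. (2026), as is the insight that independence across nodes yields $\Lambda$ in these rates. Alghunaim et al. (2026) later obtained full-spectrum bounds for gradient tracking on strongly convex problems by unrolling the disagreement into a convolution.

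**Weighted Norms:** Our potential uses the solution of a discrete Lyapunov equation, a standard device in linear systems theory. Two papers are closest in technique. Vogels et al. (2022; 2023) analyzed Decentralized SGD on convex problems in the norm given by $(1-\gamma)W^2(I-\gamma W^2)^{-1}$, whose trace measures the effect of noise. Our matrix $H$ below is its first-order expansion in $c=1-\gamma$. Alghunaim (2026) used the accumulated future disagreement as a Lyapunov function, to avoid unrolling in gradient tracking over time-varying networks. For a fixed symmetric $W$, his matrix agrees with our $P$ on $\mathbf 1^\perp$. His bounds are stated in terms of the gap and do not retain the spectrum. Our proof combines these two ideas.

## 4. Convergence Results of Decentralized SGD

### 4.1 Main Theorem

Define

$$
\Gamma:=\Lambda\sigma^2+\frac{(1-p)\zeta^2}{p^2},\qquad \Gamma_\star:=\Lambda\sigma_\star^2+\frac{(1-p)\zeta_\star^2}{p^2}.
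$$

**Theorem 1 (Takezawa et al., 2026).** *Consider algorithm (1) under Assumption 1, and let $R\ge1$. In each case below, some stepsize $\eta\le\frac{p}{8L}$ gives the stated bound.*

**Strongly-convex Case:** *Under Assumptions 3 and 4 with $\mu>0$, with $w_r:=(1-\frac{\mu\eta}2)^{-(r+1)}$ and $W_R:=\sum_{r=0}^{R-1}w_r$,*

$$
\frac1{W_R}\sum_{r=0}^{R-1}w_r\big(\mathbb Ef(\bar x^{(r)})-f^\star\big)\le\tilde{\mathcal O}\left(\frac{\sigma_\star^2}{n\mu R}+\frac{L\Gamma_\star}{\mu^2R^2}+\frac{Lr_0}{p}\exp\Big[-\frac{\mu pR}{16L}\Big]\right).
$$

**Convex Case:** *Under Assumptions 3 and 4,*

$$
\frac1{R+1}\sum_{r=0}^{R}\big(\mathbb Ef(\bar x^{(r)})-f^\star\big)\le\mathcal O\left(\sqrt{\frac{r_0\sigma_\star^2}{nR}}+\Big(\frac{L\Gamma_\star r_0^2}{R^2}\Big)^{1/3}+\frac{Lr_0}{pR}\right).
$$

**Non-convex Case:** *Under Assumption 2,*

$$
\frac1{R+1}\sum_{r=0}^{R}\mathbb E\|\nabla f(\bar x^{(r)})\|^2\le\mathcal O\left(\sqrt{\frac{L\sigma^2F_0}{nR}}+\Big(\frac{L^2\Gamma F_0^2}{R^2}\Big)^{1/3}+\frac{LF_0}{pR}\right).
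$$

Here $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides logarithmic factors. Section 5 explains the idea, and Appendix A gives the complete proof with explicit constants.

### 4.2 Discussion

**Exponential Term:** The original statement displays $\exp[-\mu pR/L]$, suppressing an absolute constant in the exponent. Its proof uses $\eta\le p/(60L)$ and the contraction factor $1-\mu\eta/2$, which gives the constant $1/120$. Ours is $1/16$. The constant cannot be $1$ (Appendix B).

**Comparison with Other Proofs:** The original proof is the only earlier proof of Theorem 1 known to us. Table 1 shows what is removed.

*Table 1: The two proofs of Theorem 1.*

| | Takezawa et al. (2026) | This paper |
|---|---|---|
| Recursion | two indices, solved by two inductions | one index, telescoped |
| Nested sums over past rounds | in all three cases | none |
| Separate bound on the consensus error | one for each case | none |
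| Imported lemmas | two descent lemmas, two stepsize lemmas | none |
| Structure | 17 lemmas | one lemma, resting on two estimates |

One could instead unroll the disagreement, as Alghunaim et al. (2026) do for gradient tracking. That route still requires a descent lemma, a convolution estimate compatible with the weights $w_r$, and a step that absorbs past errors. The potential argument needs none of these as separate steps.

## 5. Proof Sketch

Let $v_2,\dots,v_n\perp\mathbf 1$ be orthonormal eigenvectors of $W$ for $\lambda_2,\dots,\lambda_n$, and set

$$
P:=\sum_{i=2}^n\frac{1}{1-\lambda_i^2}v_iv_i^\top,\qquad Q:=\sum_{i=2}^n\frac{\lambda_i^2}{1-\lambda_i^2}v_iv_i^\top,\qquad q:=\frac{1-p}{p}.
$$

Comparing eigenvalues gives all that we need about the topology:

$$
WPW=Q=P-(I-J),\qquad \|P\|_{\rm op}\le\tfrac1p,\qquad \|Q\|_{\rm op}\le q,\qquad \tfrac1n\operatorname{Tr}Q=\Lambda. \tag{2}
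$$

To treat the cases together, we define a distance $\psi$, its half-gradient $u$, and an error $\varepsilon$:

| | $\psi(x)$ | $u(x)$ | $\varepsilon(x)$ | Convention |
|---|---|---|---|---|
| Convex cases | $\Vert x-x^\star\Vert^2$ | $x-x^\star$ | $f(x)-f^\star$ | $\sigma,\zeta,\Gamma$ mean $\sigma_\star,\zeta_\star,\Gamma_\star$ |
| Non-convex case | $\frac2L(f(x)-f^\star)$ | $\frac1L\nabla f(x)$ | $\frac1{2L}\Vert\nabla f(x)\Vert^2$ | $\mu:=0$ |

For a matrix $X$ with average column $\bar x$, the potential is

$$
\Phi(X):=\psi(\bar x)+c\,\|X\|_P^2,\qquad c:=4\eta L .
$$

**Key Lemma:** Theorem 1 follows by summing one inequality.

**Lemma 1.** *In each case of Theorem 1, if $0<\eta\le\frac p{8L}$, then*

$$
\mathbb E\big[\Phi(X^{(r+1)})\,\big|\,X^{(r)}\big]\le(1-\mu\eta)\,\Phi(X^{(r)})-\eta\,\varepsilon(\bar x^{(r)})+\frac{2\sigma^2}{n}\eta^2+16L\Gamma\eta^3 .
$$

**Proof Sketch:** By (2), gossip averaging lowers $\Phi$ by $c$ times the consensus error. This pays for evaluating the gradients at the local parameters instead of at their average. The gradient step contributes a linear term and a quadratic term, the latter weighted by $H:=J+cQ$. Independent noise sees only the diagonal of $H$, so it costs $\frac{\sigma^2}n\operatorname{Tr}H=\sigma^2(\frac1n+c\Lambda)$. This one trace gives both the linear speedup and the spectral average. Heterogeneity may point in the worst direction, so it is charged through $\|Q\|_{\rm op}$, which produces $q+q^2=(1-p)/p^2$.

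## 6. Conclusion

The full-spectrum rates of Decentralized SGD follow from the usual one-step analysis of SGD once disagreement is measured by $\|\cdot\|_P$. The noise term depends on the trace of $Q$ and the heterogeneity term on its operator norm. This explains why only the noise term improves on the spectral-gap bound.

## Appendix A. Proof of Theorem 1

### A.1 Notation

Let $F(X):=\frac1n\sum_if_i(x_i)$. In the normalized inner product, $F$ has gradient $\nabla F(X)=(\nabla f_i(x_i))_{i}$ and is $L$-smooth. In the convex cases it is also $\mu$-strongly convex. Let $\nabla F(X;\xi):=(\nabla F_i(x_i;\xi_i))_i$.

In Section A.2 we condition on $X:=X^{(r)}$ and write

$$
G:=\nabla F(X;\xi^{(r)}),\qquad X^+:=(X-\eta G)W,\qquad \bar X:=\bar x\mathbf 1^\top,\qquad \delta:=\|X-\bar X\|.
$$

The functions $\psi,u,\varepsilon$ are evaluated at $\bar x$ when no argument is shown. Finally, set

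$$
B:=cXQ,\qquad V:=u\mathbf 1^\top+B,\qquad H:=J+cQ .
$$

The stepsize condition says that $c\le p/2$, so $cq\le1$. Since $Q\mathbf 1=0$,

$$
B\mathbf 1=0,\qquad \|B\|\le cq\delta\le\delta,\qquad 0\preceq H\preceq I. \tag{3}
$$

### A.2 Proof of Lemma 1

We have $\psi(\bar x+h)\le\psi+2u^\top h+\|h\|^2$ for every $h$. This is an identity in the convex cases and follows from the smoothness of $f$ in the non-convex case. Gossip averaging preserves the average column, so this inequality and (2) give

$$
\begin{aligned}
\psi(\bar x^+)&\le\psi-2\eta\langle u\mathbf 1^\top,G\rangle+\eta^2\|G\|_J^2,\\
\|X^+\|_P^2=\|X-\eta G\|_Q^2&=\|X\|_P^2-\delta^2-2\eta\langle XQ,G\rangle+\eta^2\|G\|_Q^2 .
\end{aligned}
$$

Adding $c$ times the second line to the first and taking expectations,

$$
\mathbb E\Phi(X^+)\le\Phi(X)-c\delta^2-2\eta\langle V,\nabla F(X)\rangle+\eta^2\,\mathbb E\|G\|_H^2 . \tag{4}
$$

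We need one estimate for each of the last two terms. The first is

$$
\langle V,\nabla F(X)\rangle\ge\varepsilon+\tfrac\mu2\psi-\zeta\|B\|-\tfrac L2\big(\delta^2+\|B\|^2\big). \tag{5}
$$

The second is that there is a random matrix $N$, with independent columns $N_i$ satisfying $\mathbb E\|N_i-\mathbb EN_i\|^2\le\sigma^2$, such that

$$
(\mathbb EN)\mathbf 1=0,\qquad\|\mathbb EN\|\le\zeta,\qquad \mathbb E\|G-N\|^2\le2L^2\delta^2+4L\varepsilon . \tag{6}
$$

**Convex Cases:** Let $X^\star:=x^\star\mathbf 1^\top$ and $Z:=X^\star-B$, so that $V=\bar X-Z$. Smoothness at $X$, strong convexity at $X$, and smoothness at $X^\star$ give, respectively,

$$
\begin{aligned}
\langle \bar X-X,\nabla F(X)\rangle&\ge f(\bar x)-F(X)-\tfrac L2\delta^2,\\
\langle X-Z,\nabla F(X)\rangle&\ge F(X)-F(Z)+\tfrac\mu2\|X-Z\|^2,\\
0&\ge F(Z)-f^\star-\zeta\|B\|-\tfrac L2\|B\|^2 .
\end{aligned}
$$

The average column of $X-Z$ is $\bar x-x^\star$, so $\|X-Z\|^2\ge\psi$. Adding the three lines proves (5).

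For (6), take $N:=\nabla F(X^\star;\xi^{(r)})$. The conditions on its mean and variance follow from Assumption 3 and $\nabla f(x^\star)=0$. Split $G-N$ at $\nabla F(\bar X;\xi^{(r)})$. The first part has squared norm at most $L^2\delta^2$ by smoothness. The second has expected squared norm at most $2L\varepsilon$ by Assumption 4. This proves (6).

**Non-convex Case:** Write

$$
\nabla F(X)=\nabla f(\bar x)\mathbf 1^\top+D+E,\qquad D:=\nabla F(\bar X)-\nabla f(\bar x)\mathbf 1^\top,\quad E:=\nabla F(X)-\nabla F(\bar X).
$$

Then $D\mathbf 1=0$, $\|D\|\le\zeta$, and $\|E\|\le L\delta$. Using also $B\mathbf 1=0$,

$$
\langle V,\nabla F(X)\rangle=2\varepsilon+\langle B,D\rangle+\langle V,E\rangle\ge2\varepsilon-\zeta\|B\|-\tfrac L2\big(\delta^2+\|V\|^2\big).
$$

This is (5), because $\frac L2\|V\|^2=\varepsilon+\frac L2\|B\|^2$.

For (6), take $N:=G-\nabla F(X)+D$, which has mean $D$ and the same column variances as $G$. Then $G-N=E+\nabla f(\bar x)\mathbf 1^\top$ has squared norm at most $2L^2\delta^2+4L\varepsilon$.

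**Combining the Estimates:** The columns of $N$ are independent, so the off-diagonal entries of $H$ contribute no variance:

$$
\mathbb E\|N\|_H^2=\|\mathbb EN\|_H^2+\frac1n\sum_{i=1}^nH_{ii}\,\mathbb E\|N_i-\mathbb EN_i\|^2\le cq\zeta^2+\sigma^2\Big(\frac1n+c\Lambda\Big).
$$

Since $H\preceq I$, we have $\|G\|_H^2\le2\|G-N\|^2+2\|N\|_H^2$. With (6), $\eta L\le\frac18$, and $c=4\eta L$, this yields

$$
\eta^2\,\mathbb E\|G\|_H^2\le\tfrac12\eta L\delta^2+\eta\varepsilon+\frac{2\sigma^2}n\eta^2+8L(\Lambda\sigma^2+q\zeta^2)\eta^3 .
$$

By (3), $\|B\|\le\delta$ and $2\zeta\|B\|\le8\eta Lq\zeta\delta\le L\delta^2+16Lq^2\zeta^2\eta^2$. Hence (5) yields

$$
-2\eta\langle V,\nabla F(X)\rangle\le-2\eta\varepsilon-\mu\eta\psi+3\eta L\delta^2+16Lq^2\zeta^2\eta^3 .
$$

Substituting both bounds into (4) and using $q+q^2=(1-p)/p^2$,

$$
\mathbb E\Phi(X^+)\le\Phi(X)-\eta\big(\mu\psi+\tfrac L2\delta^2\big)-\eta\varepsilon+\frac{2\sigma^2}n\eta^2+16L\Gamma\eta^3 .
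$$

Finally, $P\mathbf 1=0$ gives $c\|X\|_P^2\le\frac cp\delta^2\le\frac12\delta^2$. As $\mu\le L$, it follows that $\mu\psi+\frac L2\delta^2\ge\mu\Phi(X)$. This proves Lemma 1. ∎

### A.3 Telescoping and Choice of Stepsize

The remaining steps are standard (Stich, 2019; Koloskova et al., 2020), and we include them for completeness. The nodes start from a common point, so $\Phi(X^{(0)})=\psi_0:=\psi(\bar x^{(0)})$. Take expectations in Lemma 1, multiply by $w_r$, and sum over $0\le r<T$. Since $\Phi\ge0$, $(1-\mu\eta)w_r\le w_{r-1}$, and $w_{-1}=1$, the sum telescopes to

$$
\frac1{W_T}\sum_{r=0}^{T-1}w_r\,\mathbb E\varepsilon(\bar x^{(r)})\le\frac{\psi_0}{\eta W_T}+\frac{2\sigma^2}n\eta+16L\Gamma\eta^2 . \tag{7}
$$

**Convex and Non-convex Cases:** Take $\mu=0$ and $T=R+1$, so that $w_r=1$ and $W_T=T$. If $\psi_0=0$, the starting point is optimal and $\eta=0$ suffices. Otherwise choose

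$$
\eta=\min\left\{\Big(\frac{n\psi_0}{\sigma^2T}\Big)^{1/2},\ \Big(\frac{\psi_0}{L\Gamma T}\Big)^{1/3},\ \frac p{8L}\right\},
$$

omitting any entry with a zero denominator. Bounding $1/\eta$ by the sum of the reciprocals of the entries, we see that (7) is at most

$$
3\sqrt{\frac{\sigma^2\psi_0}{nT}}+17\Big(\frac{L\Gamma\psi_0^2}{T^2}\Big)^{1/3}+\frac{8L\psi_0}{pT}.
$$

Setting $\psi_0=r_0$ gives the convex rate. Setting $\psi_0=2F_0/L$ and multiplying by $2L$ gives the non-convex rate.

**Strongly-convex Case:** Take $T=R$, and note that $W_R\ge w_{R-1}\ge e^{\mu\eta R/2}$. Choose

$$
a:=\frac{\sigma^2}{n\mu R}+\frac{L\Gamma}{\mu^2R^2},\qquad \ell:=\log\Big(3+\frac{\mu Rr_0}{a}\Big),\qquad \eta=\min\Big\{\frac{2\ell}{\mu R},\frac p{8L}\Big\}.
$$

The last two terms of (7) sum to at most $64\ell^2a$. If $\eta=2\ell/(\mu R)$, the first term is at most $\mu Rr_0e^{-\ell}\le a$. Otherwise it is at most $\frac{8Lr_0}p\exp[-\frac{\mu pR}{16L}]$. Thus (7) is at most

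$$
65\,\ell^2\Big(\frac{\sigma^2}{n\mu R}+\frac{L\Gamma}{\mu^2R^2}\Big)+\frac{8Lr_0}p\exp\Big[-\frac{\mu pR}{16L}\Big].
$$

If $a=0$, take $\eta=p/(8L)$, and only the exponential term remains. This completes the proof of Theorem 1. ∎

## Appendix B. Detailed Comparison with the Original Statement

Theorem 1 differs from the printed statement of Takezawa et al. (2026) by listing Assumption 4 and by displaying the constant in the exponent. The examples below show that neither can be omitted. They are not used in the proof. Both have $d=1$, $W=J$, $\bar x^{(0)}=1$, and $x^\star=0$, with $p=r_0=1$ and $\sigma_\star=\zeta_\star=f^\star=0$.

**Expected Smoothness:** Fix $n$, and let $\mu=(nR)^{-1/2}$ and $F_i(x;\xi)=\frac12(\mu+\xi)x^2$, where $\xi$ is uniform on $\{-1,1\}$. Assumptions 1 and 3 hold with $L=2$. For every $\eta$, each round multiplies $\mathbb E\bar x^2$ by

$$
(1-\eta\mu)^2+\frac{\eta^2}{n}\ge\frac1{1+n\mu^2}=\frac1{1+1/R},
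$$

where we used the Cauchy–Schwarz inequality. Hence $\mathbb Ef(\bar x^{(r)})\ge1/(2e\sqrt{nR})$ for all $r\le R$. As $R\to\infty$, this contradicts both the convex bound $\mathcal O(1/R)$ and the strongly convex bound, which is exponentially small in $\sqrt{R/n}$.

When $\mu>0$, Assumption 3 alone does imply Assumption 4 with $L^2/\mu$ in place of $L$, because $\|x-x^\star\|^2\le\frac2\mu(f(x)-f^\star)$. Theorem 1 then applies with that larger constant.

**Constant in the Exponent:** Let $n=1$ and $F_1(x;\xi)=\frac12\xi x^2$, where $\xi$ is uniform on $\{0,1\}$. Assumptions 1, 3, and 4 hold with $L=1$ and $\mu=\frac12$, and

$$
\mathbb Ef(\bar x^{(r)})=\frac14\left(\frac{1+(1-\eta)^2}2\right)^r .
$$

The weights are positive only for $\eta<4$. If $\eta\le\frac32$, then $w_0/W_R\ge(5/8)^{R-1}/R$. If $\frac32\le\eta<4$, then $w_{R-1}/W_R\ge1/R$ and $\mathbb Ef(\bar x^{(R-1)})\ge\frac14(5/8)^{R-1}$. In both cases the weighted error is at least $(5/8)^{R-1}/(4R)$. Since $5/8>e^{-1/2}$, this is not $\tilde{\mathcal O}(\exp[-\mu pR/L])$.
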